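\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Bc}{\overline{B}}
\newcommand{\id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Div}{div}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem*{hypS}{Hypotheses (S)}
\newtheorem*{hypA}{Hypotheses (A)}
\newtheorem*{hypG}{Hypothesis (G)}

\title{Generic Rigidity of Mean-Field Control Systems:\\ Recovering the Control from a Fragment of the Final Distribution}
\author{Claude}
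\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we show that an infinite population of unlabelled agents generically retains the whole history of the control applied to it. Fix a compactly supported initial measure with infinite support. For a Baire-generic smooth controlled continuity equation, whose interaction kernel is either zero or part of the generic data, the final distribution determines both the horizon and the control. It is enough to observe it near one accumulation point of its support. In dimension at least two, the final support alone suffices. For finitely supported initial measures, no system has this property. We deduce that for generic control-affine systems, Mayer problems are solvable for all Lipschitz costs if and only if the admissible velocities form a convex set, and that every admissible control is the unique solution of such a problem. We also treat prescribed analytic decaying kernels, in dimension at least two and for uniform initial distributions.
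\end{abstract}

\section{Introduction}

A large population of interacting agents driven by a common signal $u(\cdot)$ is usually described by its distribution $\mu(t)$, which solves a \textit{controlled non-local continuity equation}
\begin{equation}\label{eq:intro}
\partial_t\mu(t)+\Div\Big(\Big(f(u(t),\cdot)+\int g(\cdot,y)\,d\mu(t)(y)\Big)\mu(t)\Big)=0 .
\end{equation}
Bonnet and Frankowska \cite{BF20} recast such systems as \textit{differential inclusions in Wasserstein spaces}, in which one selects at each time an element of a set $V(\mu)$ of vector fields. They obtained the compactness of the solution set and the existence of optimal controls when $V$ has convex values, together with a relaxation theorem when it does not. The theory is developed further in \cite{BF21,BF24}.

In finite dimension, these results are followed by finer ones. For several classes of systems, relaxation is \textit{exact}: every relaxed final state is reached by an ordinary control, so that convexity is not needed for existence \cite{Neustadt,BP}. Moreover, although any measurable control is time-optimal for some specially built smooth system \cite{Sussmann}, the time-optimal controls of a \textit{generic} single-input control-affine system are smooth outside a countable set \cite{BS}. All this relies on the fact that many controls lead to the same final state. It is natural to ask whether this second layer of the theory also carries over to Wasserstein spaces.

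We prove that generically it does not. For every compactly supported $\mu^0$ with infinite support and for a generic pair $(f,g)$, the endpoint map $(T,u(\cdot))\mapsto\mu(T)$ of \eqref{eq:intro} is \textit{injective}. The same holds for generic $f$ when $g=0$. The information is moreover stored locally. The restriction of $\mu(T)$ to any open set containing an accumulation point of its support determines $(T,u(\cdot))$. When $d\geq2$, so does the shape of the support near any accumulation point of its boundary. For generic control-affine systems, it follows that the convexity hypothesis of \cite{BF20} is necessary for the existence of minimisers for all costs, that no bang-bang principle holds, and that time-optimal controls can be arbitrary measurable maps.

The closest uniqueness results in the literature use richer observations. Hambly and Lyons \cite{HL} recover a path, up to tree-like pieces, from all its iterated integrals. In \cite{GMT}, iterated integrals up to an order limited by the state dimension are recovered from the flows of random vector fields. In \cite{BY}, a diffeomorphism is identified by its action on more than $2d+1$ generic densities. Generic ensembles of \textit{labelled} points are studied from the viewpoint of controllability in \cite{AS}. Here we observe one piece of one measure. We do not know where any agent started, nor which part of the initial population we are looking at, and the unobserved agents influence the observed ones. The main difficulty is this absence of labels. We overcome it with a symmetry-breaking theorem for sets and measures, which needs no assumption on their regularity or dimension.

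The article is organised in the following way. Section \ref{sec:prelim} fixes the setting. In Section \ref{sec:rigid}, we state the rigidity theorem and derive it from the symmetry-breaking theorem. Section \ref{sec:mayer} draws the consequences for Mayer problems. In Section \ref{sec:example}, we study aggregation models whose kernel is prescribed.

\section{Preliminaries}\label{sec:prelim}

We write $B(x,r)$ and $\Bc(x,r)$ for the open and closed balls of $\R^d$, $\Pcal_c(\R^d)$ for the compactly supported probability measures, and $W_1$ for the Wasserstein distance. For $k\in\{1,2,\dots,\infty\}$, $C^k_b$ is the space of maps whose derivatives of orders $0$ to $k$ are bounded and uniformly continuous. The space $C^\infty(\R^d,\R^d)$ carries the locally uniform convergence of all derivatives. A property is \textit{generic} in a Fr\'echet space if it holds on a countable intersection of dense open sets.

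\begin{hypS}
The control set $U$ is a non-empty compact metric space, $E\subset C^0(U)$ is a closed linear subspace containing the constants, and $k\in\{1,2,\dots,\infty\}$. A \textnormal{system} is a pair
\[
f\in C^0\big(U,C^k_b(\R^d,\R^d)\big),\qquad g\in C^k_b(\R^{2d},\R^d),
\]
such that the components of $f(\cdot,x)$ belong to $E$ for each $x\in\R^d$.
\end{hypS}

We denote by $\Scal$ either the Fr\'echet space of all systems or its subspace $\{g=0\}$. All statements involving $\Scal$ hold for both choices. Fully non-linear systems correspond to $E=C^0(U)$. Control-affine systems correspond to $U\subset\R^m$, with $E$ the space of affine functions.

Let $\Sigma$ be the set of \textit{relaxed controls}, i.e. of measurable maps $\sigma:\R_+\to\Pcal(U)$ modulo null sets. It is endowed with the convergence of the integrals $\int_0^T\!\int c(t,u)\,d\sigma_t(u)\,dt$, for $T\geq0$ and $c$ continuous. This space is compact and metrisable, and the ordinary controls $\sigma_t=\delta_{u(t)}$ are dense in it \cite[Chapter IV]{Warga}.

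\begin{Def}
A \textnormal{strategy} is a pair $p=(T,\sigma)\in\R_+\times\Sigma$. We write $p\sim p'$ if $T=T'$ and $\int c\,d\sigma_t=\int c\,d\sigma'_t$ for every $c\in E$ and almost every $t\in[0,T]$.
\end{Def}

Thus $p\sim p'$ means that $\sigma=\sigma'$ on $[0,T]$ in the fully non-linear case, and that the barycentres agree in the control-affine case. Equivalent strategies produce the same trajectories in every system.

Given $\nu\in\Pcal_c(\R^d)$ and $\sigma\in\Sigma$, the Cauchy--Lipschitz theory (see e.g. \cite{BF21}) provides a unique solution of the relaxed version of \eqref{eq:intro} starting from $\nu$. It is $\mu(t)=(\Phi_t)_\#\nu$, where the diffeomorphisms $\Phi_t$ are the unique solution of
\begin{equation}\label{eq:flow}
\Phi_t(x)=x+\int_0^t\Big(\int f(u,\Phi_s(x))\,d\sigma_s(u)+\int g(\Phi_s(x),\Phi_s(y))\,d\nu(y)\Big)ds .
\end{equation}
For $p=(T,\sigma)$, we set $\Phi^{p,\nu}:=\Phi_T$ and $\mu^{p,\nu}:=\mu(T)$. We call a system \textit{analytic} if the maps $f(u,\cdot)$ and $g(\cdot,y)$ have holomorphic extensions to a common strip $\{|\mathrm{Im}\,z|<\kappa\}$, bounded uniformly in $u$ and $y$.

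\begin{prop}\label{prop:flow}
Let $R>0$. The map $\Phi^{p,\nu}$ and its inverse have Lipschitz constants bounded in terms of $T$ and the $C^1$ norms of $f,g$. They depend continuously on $(f,g)$, $p$ and $\nu\in\Pcal(\Bc(0,R))$ for the locally uniform convergence, and in $C^\infty(\R^d,\R^d)$ if $k=\infty$. They are real-analytic if the system is analytic.
\end{prop}

\begin{proof}
The Lipschitz bounds follow from Gr\"onwall's lemma. Along a convergent sequence of data, the flows are equi-Lipschitz in $(t,x)$ on bounded time intervals. Each locally uniform cluster point solves \eqref{eq:flow} for the limit data, so the whole sequence converges. The inverses converge as well, since they are equi-Lipschitz. If $k=\infty$, differentiating the forward and backward characteristic equations bounds all space derivatives uniformly, and the convergence holds in $C^\infty$.

For an analytic system, the velocity $v(t,\cdot)$ extends to a bounded holomorphic field which is $L$-Lipschitz on $\{|\mathrm{Im}\,z|\leq\kappa/2\}$, with $L$ independent of $t$. There $|\mathrm{Im}\,v(t,z)|\leq L|\mathrm{Im}\,z|$. Hence the forward and backward characteristics issued from $\{|\mathrm{Im}\,z|<e^{-LT}\kappa/2\}$ stay in the strip, and depend holomorphically on their starting point.
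\end{proof}

Choose a countable dense subset of the unit ball of $E$ containing the constant $1$. Let $(c_l,\lambda_l)_{l\geq1}$ enumerate the pairs made of an element of this set and a non-negative integer. We define the continuous functions
\[
\mathcal R_l(p):=\int_0^T\!\!\int e^{-\lambda_l(T-t)}c_l(u)\,d\sigma_t(u)\,dt .
\]
One of them equals $T$, and polynomials in $e^t$ are dense in $C^0([0,T])$. Therefore $p\sim p'$ if and only if $\mathcal R_l(p)=\mathcal R_l(p')$ for all $l$. In other words, the set of non-equivalent pairs is the increasing union of the compact sets
\begin{equation}\label{eq:Zn}
\Zcal_n:=\Big\{(p,p')~\text{s.t.}~T,T'\leq n~\text{and}~\max_{1\leq l\leq n}|\mathcal R_l(p)-\mathcal R_l(p')|\geq\tfrac1n\Big\}.
\end{equation}

We shall use two further classical results.

\begin{thm}[Frisch \cite{Frisch}]\label{thm:frisch}
If $Q\subset\R^d\subset\mathbb C^d$ is a closed cube, the ring of germs of holomorphic functions along $Q$ is Noetherian.
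\end{thm}

\begin{thm}[Brudnyi--Ganzburg \cite{BG}]\label{thm:remez}
If $P\neq0$ is a real polynomial of degree at most $n$, with $n\geq1$, and $\tau>0$, then the set $\{a\in[0,1]^d~\text{s.t.}~|P(a)|\leq\tau\max_{[0,1]^d}|P|\}$ has Lebesgue measure at most $4d\,\tau^{1/n}$.
\end{thm}

\section{Rigidity of mean-field control systems}\label{sec:rigid}

The following theorem is the main result of the article. The two initial measures in it may of course be equal.

\begin{thm}\label{thm:main}
Assume \textbf{\textup{(S)}} and let $\mu^0,\nu^0\in\Pcal_c(\R^d)$. For a generic system in $\Scal$, the following holds for all strategies $p,p'$ and all open sets $W\subset\R^d$, where $\mu:=\mu^{p,\mu^0}$ and $\mu':=\mu^{p',\nu^0}$.
\begin{enumerate}
\item[(a)] If $\mu$ and $\mu'$ coincide on $W$, and $W$ contains an accumulation point of $\supp\mu$, then $p\sim p'$.
\item[(b)] If $d\geq2$, if $W\cap\supp\mu=W\cap\supp\mu'$, and if $W$ contains an accumulation point of the boundary of $\supp\mu$, then $p\sim p'$.
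\end{enumerate}
\end{thm}

We say that a system is \textit{rigid at} $\mu^0$ if $\mu^{p,\mu^0}=\mu^{p',\mu^0}$ implies $p\sim p'$.

\begin{cor}\label{cor:dich}
Assume \textbf{\textup{(S)}}, suppose that $E$ contains a non-constant function, and let $\mu^0\in\Pcal_c(\R^d)$. If $\supp\mu^0$ is infinite, then a generic system is rigid at $\mu^0$, and for $d\geq2$ its final support determines the strategy up to equivalence. If $\supp\mu^0$ is finite, then no system is rigid at $\mu^0$.
\end{cor}

\begin{proof}
For the first claim take $W=\R^d$, and note that an infinite compact set has infinite boundary when $d\geq2$. Suppose now that $\mu^0$ consists of $N$ atoms, and choose $u_0,u_1\in U$ separated by $E$. Consider the strategies with horizon $Nd+1$ which equal $(1-\alpha_j)\delta_{u_0}+\alpha_j\delta_{u_1}$ on $[j-1,j)$, for $\alpha\in[0,1]^{Nd+1}$. They are pairwise non-equivalent. The final positions of the atoms define a continuous map $[0,1]^{Nd+1}\to\R^{Nd}$, which is not injective by invariance of domain.
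\end{proof}

The proof of Theorem \ref{thm:main} follows the Baire scheme of embedding theory \cite{HW}. We first approximate the system, in the region visited by the agents, by an analytic one which computes the numbers $\mathcal R_l(p)$ far away from that region. The use of a parametrised family of systems to access such moments is familiar from ensemble control \cite{LK}. The flows $\Phi,\Phi'$ of a pair in $\Zcal_n$ then differ by an analytic map $\Psi=(\Phi')^{-1}\circ\Phi\neq\id$. This is not enough, because $\Psi$ may simply exchange agents. A small change of coordinates will exclude this for all pairs at once.

\subsection{Breaking analytic symmetries}

\begin{Def}
A \textnormal{configuration} $X$ is either an element of $\Pcal_c(\R^d)$ or, if $d\geq2$, a non-empty compact subset of $\R^d$. Its \textnormal{core} is $\supp X$ in the first case and $\partial X$ in the second. The accumulation points of the core are called \textnormal{essential}.
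\end{Def}

When $X$ is a set, we put $\supp X:=X$ and let $X(A)\in\{0,1,\dots,\infty\}$ be the number of points of $X\cap A$. For both types, a homeomorphism $G$ acts by $(GX)(A):=X(G^{-1}(A))$, and it transports supports, cores and essential points. Given an open set $O$, we say that $X=Y$ \textit{on} $O$ if $X(A)=Y(A)$ for all Borel sets $A\subset O$. This relation is closed: if $G_n\to G$ and $G_n'\to G'$ locally uniformly, all these maps being homeomorphisms, then
\begin{equation}\label{eq:closed}
G_nX=G'_nY\text{ on $O$ for all $n$}\quad\Longrightarrow\quad GX=G'Y\text{ on }O .
\end{equation}
For measures, test against $C^0_c(O)$. For sets, a point of $GX\cap O$ is a limit of points of $G_nX\cap O\subset G_n'Y$, so it lies in $G'Y$, and symmetrically.

\begin{hypA}
The configurations $X,Y$ are of the same type, and the open ball $B$ contains an essential point of $X$. The set $\Ccal\subset C^\infty(\R^d,\R^d)$ is compact and does not contain $\id$. Its elements are real-analytic diffeomorphisms which, together with their inverses, are $L$-Lipschitz for some $L\geq1$.
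\end{hypA}

A \textit{deformation} is a diffeomorphism $h$ of $\R^d$ such that $h-\id\in C^\infty_c(B,\R^d)$. In particular $h(B)=B$. We say that a property holds for \textit{arbitrarily small} deformations if, for all $q\geq1$ and $\eta>0$, it holds for some deformation with $\|h-\id\|_{C^q}\leq\eta$.

\begin{thm}\label{thm:break}
Under \textbf{\textup{(A)}}, there are arbitrarily small deformations $h$ such that no $\Psi\in\Ccal$ satisfies
\begin{equation}\label{eq:sym}
\Psi^{-1}hY=hX\quad\text{on }B.
\end{equation}
\end{thm}

The proof rests on a dichotomy. Either $X$ contains small clusters of many well-separated points, and a random deformation has more freedom than the Taylor polynomials of the maps $\Psi$. Or it does not, and only finitely many maps $\Psi$ need to be excluded. We begin by putting the core in general position.

\begin{lem}\label{lem:zar}
Let $(z_n)$ be distinct points converging to $x_*\in B$. There are arbitrarily small deformations $h$ fixing $x_*$ such that every real-analytic function on $\R^d$ which vanishes at all but finitely many points $h(z_n)$ is identically zero.
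\end{lem}

\begin{proof}
Passing to a subsequence, we may assume that the balls $D_n:=B(z_n,|z_n-x_*|/2)$ are non-empty, disjoint and contained in a compact subset of $B$. Choose $\chi_n\in C_c^\infty(D_n)$ with $\chi_n(z_n)>0$ and $\|\chi_n\|_{C^{q+n}}\leq2^{-n}\eta$. Set $h:=\id+\sum_{n\geq1}\chi_na_n$, where the $a_n$ are independent and uniform in $\Bc(0,1)$. For small $\eta$, this is a deformation which fixes $x_*$ and is $\eta$-close to $\id$ in $C^q$. The points $h(z_n)$ are independent and have absolutely continuous laws.

Let $Q\supset B$ be a closed cube, and let $I_N$ be the ideal of holomorphic germs along $Q$ which vanish at $h(z_n)$ for all $n\geq N$. Then $I_N\subset I_{N+1}$. By Montel's theorem, the restrictions to $Q$ of holomorphic germs form a countable union of compact subsets of $C^0(Q)$. The events $\{I_{N+1}\neq0\}$ and $\{I_{N+1}\neq I_N\}$ are therefore countable unions of closed sets of parameters, hence measurable.

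Fix $(a_n)_{n>N}$ and suppose that $I_{N+1}$ contains some $F\neq0$. The zero set of $F$ in $Q$ is Lebesgue-null, so $F\notin I_N$ for almost every $a_N$. By Fubini's theorem, it holds almost surely that $I_{N+1}\neq0$ implies $I_N\neq I_{N+1}$, for every $N$. The chain $(I_N)$ is stationary by Theorem \ref{thm:frisch}, so almost surely all its terms are zero.
\end{proof}

To compare configurations at small scales, we use the quantity
\[
\rho_m(y,Z):=\inf\big\{\rho>0~\text{s.t.}~Z(\Bc(y,\rho))>m\big\},\qquad m\geq0,
\]
borrowed from \cite{CCM}. For a set, $\rho_0(y,Z)$ is the distance from $y$ to $Z$. We say that $x$ is \textit{$\ell$-visible} if for every $s\in(0,\ell]$, there exist $y\in\R^d$ and $m\geq0$ such that
\begin{equation}\label{eq:visible}
|y-x|=s\qquad\text{and}\qquad s/2\leq\rho_m(y,X)\leq3s/2 .
\end{equation}
If $X$ is a measure, every $x\in\supp X$ is $\ell$-visible for every $\ell$: take $y=x+se_1$ and $m=X(\Bc(y,s/2))$. If $X$ is a set and $y_0$ is at distance at least $\ell$ from $X$, then any point $x\in X$ nearest to $y_0$ is $\ell$-visible: take $y\in[x,y_0]$ and $m=0$.

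\begin{Def}
The configuration $X$ is \textnormal{clustered} if there is a compact set $B'\subset B$ with the following property. For every $N$, there are arbitrarily small $r>0$ for which $B'$ contains $r^{5d}$-visible points $x_1,\dots,x_N$ satisfying $r^{5d}\leq|x_i-x_j|\leq r$ whenever $i\neq j$.
\end{Def}

\begin{lem}\label{lem:rich}
The conclusion of Theorem \ref{thm:break} holds if $X$ is clustered.
\end{lem}

\begin{proof}
We combine a small-probability estimate with a covering argument, as is done in \cite{SYC}. Fix $q\geq1$. No map $\Psi-\id$ with $\Psi\in\Ccal$ vanishes to infinite order at a point. By compactness, there are $n_0\geq1$ and $c>0$ such that
\begin{equation}\label{eq:order}
\max_{|\alpha|\leq n_0}|\partial^\alpha(\Psi-\id)(x)|\geq c\qquad\text{for all }\Psi\in\Ccal,~x\in\Bc .
\end{equation}
To each $r>0$ we associate the scales
\[
\ell:=r^{5d},\qquad\varepsilon:=\ell^{q+1},\qquad s:=\varepsilon^{n_0+2},\qquad\theta:=s^q,\qquad\delta:=r\theta s .
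\]
Then $\delta=r^n$ for an integer $n$ depending only on $d,q,n_0$. Set
\[
M:=(n+1)\,d\binom{n+d}{d}+1,\qquad J:=n_0(M+1),\qquad N:=6J .
\]
Having fixed $N$, we take points $x_1,\dots,x_N$ as in the definition, with $r$ as small as needed below. The constants $C$ do not depend on $r$.

\smallskip\noindent\textit{Step 1: a random deformation.}
Let $(y_i,m_i)$ satisfy \eqref{eq:visible} for $x_i$ at the scale $s$, and write $\rho_i:=\rho_{m_i}(y_i,X)$. Fix $\chi\in C_c^\infty(B(0,4))$ equal to $1$ on $B(0,3)$. Let $a_i\in[0,1]^d$ and $t_i\in[0,1]$ be independent uniform variables, and define
\begin{equation}\label{eq:h}
h(z):=z+\varepsilon\sum_{i=1}^N\chi\Big(\frac{10(z-y_i)}{\ell}\Big)a_i+\theta\sum_{i=1}^Nt_i\,\chi\Big(\frac{z-y_i}{s}\Big)(z-y_i).
\end{equation}
Terms with different indices have disjoint supports, all contained in $B$. Thus $\|h-\id\|_{C^q}\leq C(\varepsilon\ell^{-q}+\theta s^{1-q})\leq C\ell$, and $h$ is a deformation, as small as we wish.

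Put $y_i':=y_i+\varepsilon a_i$ and $D_i:=B(y_i',4s)$. These balls lie in $\Bc(x_1,2r)\subset B$ and are at mutual distances at least $\ell/2$. The map $h$ sends $B(y_i,4s)$ onto $D_i$. On $B(y_i,3s)$, it is the similarity $z\mapsto y'_i+(1+\theta t_i)(z-y_i)$. Hence the quantity
\[
\Lambda_i(Z):=\min\{2s,\rho_{m_i}(y_i',Z)\},
\]
which depends only on the restriction of $Z$ to $D_i$, satisfies
\begin{equation}\label{eq:probe}
\Lambda_i(hX)=(1+\theta t_i)\rho_i .
\end{equation}

\smallskip\noindent\textit{Step 2: reduction to finitely many maps.}
The Taylor coefficients at $x_1$ of order at most $n$ of the maps in $\Ccal$ lie in a bounded set, independent of $r$, of a space of dimension $d\binom{n+d}{d}$. Partition this set into cubes of side $r^{n+1}$. Two maps whose coefficients lie in the same cube differ by at most $Cr^{n+1}\leq\delta/L$ on $\Bc(x_1,2r)$. There is thus a deterministic set $\mathcal N\subset\Ccal$ with at most $r^{-M}$ elements such that each $\Psi'\in\Ccal$ is $\delta/L$-close on this ball to some $\Psi\in\mathcal N$.

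For such a pair and $\rho\leq2s$, we have $\Psi'(\Bc(y'_i,\rho))\subset\Psi(\Bc(y_i',\rho+\delta))$ since $\Psi^{-1}$ is $L$-Lipschitz. The same holds with $\Psi$ and $\Psi'$ exchanged. It follows that $|\Lambda_i(\Psi^{-1}Z)-\Lambda_i((\Psi')^{-1}Z)|\leq\delta$ for every configuration $Z$. By \eqref{eq:probe}, if some element of $\Ccal$ satisfies \eqref{eq:sym}, then some $\Psi\in\mathcal N$ satisfies
\begin{equation}\label{eq:event}
\big|\Lambda_i(\Psi^{-1}hY)-(1+\theta t_i)\rho_i\big|\leq\delta\qquad\text{for all }i\in\{1,\dots,N\}.
\end{equation}
The same comparison of balls shows that the left-hand side is continuous in the random parameters. We now fix $\Psi\in\mathcal N$ and estimate the probability of \eqref{eq:event}.

\smallskip\noindent\textit{Step 3: most balls are displaced.}
Call an index $i$ \textit{displaced} if $|\Psi(y_i')-y_i'|\geq\varepsilon^{n_0+1}$. This depends only on $a_i$. By \eqref{eq:order} and the equivalence of norms on polynomials, some component of $a\mapsto(\Psi-\id)(y_i+\varepsilon a)$ has a Taylor polynomial $P$ of order $n_0$ with $\max_{[0,1]^d}|P|\geq\varepsilon^{n_0}/C$. The remainder is at most $C\varepsilon^{n_0+1}$. If $i$ is not displaced, we therefore have $|P(a_i)|\leq C\varepsilon\max_{[0,1]^d}|P|$. By Theorem \ref{thm:remez}, this has probability at most $C\varepsilon^{1/n_0}\leq r^{1/n_0}$. By independence, the probability that fewer than $3J$ indices are displaced is at most $2^Nr^{3J/n_0}$.

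\smallskip\noindent\textit{Step 4: independent constraints.}
Fix values of $(a_i)$ for which at least $3J$ indices are displaced. If $i$ is displaced, then $\Psi(D_i)\subset B(\Psi(y_i'),4Ls)$ is disjoint from $D_i$ and meets at most one ball $D_j$. Join two displaced indices $i,j$ by an edge when $\Psi(D_i)$ meets $D_j$ or $\Psi(D_j)$ meets $D_i$. Every subgraph has no more edges than vertices, and so has a vertex of degree at most two. The graph is thus $3$-colourable. Hence there is a set $I$ of $J$ indices such that
\[
\Psi(D_i)\cap D_j=\emptyset\qquad\text{for all }i,j\in I .
\]
Fix also $(t_j)_{j\notin I}$. Outside $\bigcup_{j\in I}D_j$, the map $h^{-1}$ does not depend on $(t_j)_{j\in I}$. Since $(\Psi^{-1}hY)(A)=Y(h^{-1}(\Psi(A)))$, neither do the numbers $\Lambda_i(\Psi^{-1}hY)$ with $i\in I$. Then \eqref{eq:event} confines each $t_i$ with $i\in I$ to a fixed interval of length $2\delta/(\theta\rho_i)\leq4r$. This has probability at most $(4r)^J$.

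Summing over $\mathcal N$, we find that \eqref{eq:sym} fails for every $\Psi\in\Ccal$ outside an event of probability at most
\[
r^{-M}\big(2^Nr^{3J/n_0}+(4r)^J\big)\leq(2^N+4^J)\,r<1. \qedhere
\]
\end{proof}

The next lemma uses the old observation, which underlies the absence of small subgroups in transformation groups \cite{BM}, that the orbits of a map close to the identity are nearly arithmetic progressions.

\begin{lem}\label{lem:thin}
Suppose that $X$ is not clustered, and that its core contains a sequence $z_j\to x_*\in B$ such that no non-zero real-analytic function on $\R^d$ vanishes at all but finitely many $z_j$. Let $\Theta_n$ be real-analytic diffeomorphisms converging to $\id$ in $C^\infty(\R^d,\R^d)$, with $\Theta_nX=X$ on a fixed neighbourhood of $x_*$. Then $\Theta_n=\id$ for all large $n$.
\end{lem}

\begin{proof}
Assume that $\Theta_n\neq\id$ along a subsequence. We will show that $X$ is clustered. Choose $\kappa>0$ such that $B':=\Bc(x_*,4\kappa)\subset B$ and $\Theta_nX=X$ on $B_1:=B(x_*,3\kappa)$. Let $\eta_n\to0$ bound the supremum and the Lipschitz constant of $\Theta_n-\id$ on $B_1$, and fix $N$.

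Applying the hypothesis to $|\Theta_n-\id|^2$, we find a point $w_0\in B(x_*,\kappa)$ of the core which is moved by $\Theta_n$. Set $w_{j+1}:=\Theta_n(w_j)$ and $b_j:=w_{j+1}-w_j$. For large $n$, the points $w_0,\dots,w_N$ stay in $B(x_*,2\kappa)$, and they belong to $\supp X$ by invariance. Moreover $|b_{j+1}-b_j|\leq\eta_n|b_j|$ for $j<N$, so that
\[
|b_j-b_0|\leq\big((1+\eta_n)^N-1\big)|b_0|\leq|b_0|/2 .
\]
Thus $|b_0|/2\leq|w_i-w_j|\leq2N|b_0|$ for $i\neq j$. The positive number $\tau:=2N|b_0|$ tends to zero with $n$, and for large $n$ we get
\[
\tau^2\leq|w_i-w_j|\leq\tau\qquad\text{for }1\leq i<j\leq N .
\]
If $X$ is a measure, these points are visible at every scale, and the definition of a clustered configuration is met with $r=\tau$.

Suppose that $X$ is a set, so that $d\geq2$. Put $r:=\tau^{1/d}$, which gives $r^{5d}=\tau^5$. Assume first that each ball $B(w_j,\tau^3)$ contains a point at distance at least $\tau^5$ from $X$, and let $x_j\in X$ be nearest to that point. Then $x_j$ is $\tau^5$-visible and $|x_j-w_j|\leq2\tau^3$. For small $\tau$, these points lie in $B'$ and satisfy $\tau^5\leq|x_i-x_j|\leq r$, as required.

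Otherwise, every point of some ball $B(w_j,\tau^3)$ is at distance less than $\tau^5$ from $X$. Since $x_*\in\partial X$, we can fix a point $z\in B_1\setminus X$ independent of $n$. Let $e$ be a unit vector orthogonal to $z-w_j$, and consider the parallel segments $[w_j,z]+3i\tau^5e$ for the integers $0\leq i<\tau^{-2}/3$. For small $\tau$, each of them lies in $B_1$, starts at distance less than $\tau^5$ from $X$ and ends at distance more than $\tau^5$. So each contains a point at distance exactly $\tau^5$ from $X$. Taking nearest points in $X$, we obtain at least $\tau^{-2}/3$ points of $B'$ which are $\tau^5$-visible and $\tau^5$-separated. The ball $B'$ is covered by $Cr^{-d}=C/\tau$ sets of diameter at most $r$. For small $\tau$, one of these sets contains $N$ of our points.

In all cases $X$ is clustered, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:break}]
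Let $x_*\in B$ be essential, and apply Lemma \ref{lem:zar} to a sequence of distinct points of the core converging to $x_*$. This provides a small deformation $h_0$. It is enough to prove the theorem for $(h_0X,h_0Y)$ and to compose with $h_0$. So we may assume that the core of $X$ contains a sequence as in Lemma \ref{lem:thin}. By Lemma \ref{lem:rich}, we may also assume that $X$ is not clustered.

The set $S:=\{\Psi\in\Ccal~\text{s.t.}~\Psi^{-1}Y=X\text{ on }B\}$ is compact by \eqref{eq:closed}. It has the following property.
\begin{itemize}
\item[$(*)$] If $\Psi_n\to\Psi$ in $\Ccal$, with $\Psi\in S$ and $\Psi_n^{-1}Y=X$ on a fixed ball $B_1\subset B$ centred at $x_*$, then $\Psi_n=\Psi$ for large $n$.
\end{itemize}
Indeed, $\Theta_n:=\Psi^{-1}\circ\Psi_n$ tends to $\id$, and $\Theta_nX=\Psi^{-1}Y$ on $\Theta_n(B_1)$. For large $n$, this set contains a fixed neighbourhood of $x_*$, on which $\Psi^{-1}Y=X$. So Lemma \ref{lem:thin} applies. In particular $S$ is discrete, hence finite.

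The real-analytic function
\[
x\mapsto|x-x_*|^2\prod_{\Psi\in S}|\Psi(x)-x|^2\,|x-\Psi(x_*)|^2
\]
is not identically zero, so it is non-zero at some point $z\in B$ of the core. Choose small open balls $D,B_1\subset B$, centred at $z$ and $x_*$ respectively, such that $\overline D$ is disjoint from $B_1$, and from $\Psi(D)$ and $\Psi(\Bc_1)$ for all $\Psi\in S$.

There are deformations $h_n\to\id$ in $C^\infty$, supported in $D$, such that $h_nX$ differs from $X$ on $D$. For a set, use a fixed cut-off function to move $z\in\partial X$ to nearby points outside $X$. For a measure, fix $(y,m)$ as in \eqref{eq:visible} for the point $z$ and a small $s$, and use localised dilations centred at $y$ with ratios $1+1/n$, as in \eqref{eq:h}--\eqref{eq:probe}.

Suppose that for infinitely many $n$, some $\Psi_n\in\Ccal$ satisfies $\Psi_n^{-1}h_nY=h_nX$ on $B$. Along a subsequence $\Psi_n\to\Psi$, and $\Psi\in S$ by \eqref{eq:closed}. For large $n$, both $B_1$ and $\Psi_n(B_1)$ avoid $D$, so that $\Psi_n^{-1}Y=X$ on $B_1$. By $(*)$, we get $\Psi_n=\Psi$. Since $\Psi(D)$ avoids $D$, it follows that
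\[
h_nX=\Psi^{-1}h_nY=\Psi^{-1}Y=X\qquad\text{on }D ,
\]
contrary to the choice of $h_n$. Thus $h_n$ has the required property for all large $n$.
\end{proof}

\subsection{Proof of the rigidity theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $(X,Y):=(\mu^0,\nu^0)$ for (a), and $(X,Y):=(\supp\mu^0,\supp\nu^0)$ for (b). We abbreviate $\Phi:=\Phi^{p,\mu^0}$ and $\Phi':=\Phi^{p',\nu^0}$. Let $n\geq1$, and let $B$ be an open ball with rational centre and radius containing an essential point of $X$. Denote by $\Ocal(B,n)$ the set of systems for which no pair $(p,p')\in\Zcal_n$ satisfies
\begin{equation}\label{eq:bad}
\Phi X=\Phi'Y\quad\text{on }\Phi(B).
\end{equation}
Under the assumptions of (a) or (b), the open set $\Phi^{-1}(W)$ contains such a ball, and \eqref{eq:bad} holds for it. By \eqref{eq:Zn}, it is thus enough to prove that each $\Ocal(B,n)$ is open and dense.

Condition \eqref{eq:bad} also reads $X=\Phi^{-1}\Phi'Y$ on $B$. By the compactness of $\Zcal_n$, Proposition \ref{prop:flow} and \eqref{eq:closed}, the complement of $\Ocal(B,n)$ is closed. We turn to density, and fix $(f,g)\in\Scal$. Let $B(0,R)$ contain $\Bc$ and the supports of $\mu^0,\nu^0$, and set
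\[
R_1:=R+1+n\big(1+\|f\|_{C^0}+\|g\|_{C^0}\big).
\]
For every system close enough to $(f,g)$, the characteristics issued from $\Bc(0,R)$ stay in $B(0,R_1)$ up to time $n$.

\smallskip\noindent\textit{Step 1: an auxiliary system.}
Choose $\zeta\in C_c^\infty(\R^d)$ equal to $1$ on $B(0,R_1)$. Choose also points $z_1,\dots,z_n$ and functions $\zeta_l\in C_c^\infty(\R^d)$ equal to $1$ on $B(z_l,n+1)$, so that $\zeta,\zeta_1,\dots,\zeta_n$ have disjoint supports. Define $(\tilde f,\tilde g)\in\Scal$ by
\[
\tilde f(u,x):=\zeta(x)f(u,x)+\sum_{l=1}^n\zeta_l(x)\big(c_l(u)e_1-\lambda_l(x-z_l)\big),\qquad\tilde g(x,y):=\zeta(x)g(x,y).
\]
Since $|c_l|\leq1$, the characteristic issued from $z_l$ stays in $\Bc(z_l,n)$ up to time $n$, and solves a linear equation there. Hence $\tilde\Phi^{p,\nu}(z_l)=z_l+\mathcal R_l(p)e_1$ for all $\nu$, provided that $T\leq n$.

\smallskip\noindent\textit{Step 2: analytic approximation.}
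Let $(\hat f,\hat g)$ be the convolution of $(\tilde f,\tilde g)$ with a Gaussian of small variance in the space variables. This is an analytic system of class $C_b^\infty$. It belongs to $\Scal$ because $E$ is closed, and it tends to $(\tilde f,\tilde g)$ in $\Scal$ as the variance vanishes. By Proposition \ref{prop:flow} and compactness, all sufficiently small variances give
\[
\big|\hat\Phi^{p,\nu}(z_l)-z_l-\mathcal R_l(p)e_1\big|<\tfrac1{2n}\qquad\text{for }l\leq n,~T\leq n,~\nu\in\Pcal(\Bc(0,R)).
\]
Fix such a variance. By \eqref{eq:Zn}, the family
\[
\Ccal:=\Big\{(\hat\Phi^{p',\nu'})^{-1}\circ\hat\Phi^{p,\nu}~\text{s.t.}~(p,p')\in\Zcal_n,~\nu,\nu'\in\Pcal(\Bc(0,R))\Big\}
\]
does not contain $\id$. By Proposition \ref{prop:flow}, it satisfies \textbf{(A)}. Let $h$ be a deformation given by Theorem \ref{thm:break}.

\smallskip\noindent\textit{Step 3: change of coordinates.}
Consider the system in $\Scal$ given by
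\[
\hat f^h(u,x):=Dh(x)^{-1}\hat f(u,h(x)),\qquad\hat g^h(x,y):=Dh(x)^{-1}\hat g(h(x),h(y)).
\]
It tends to $(\hat f,\hat g)$ as $h\to\id$ in $C^\infty$. By \eqref{eq:flow}, its flow for the initial measure $\nu$ is $h^{-1}\circ\hat\Phi^{p,h\nu}\circ h$. Choosing first the variance and then $h$, we can make
\[
(f_*,g_*):=(f,g)-(\tilde f,\tilde g)+(\hat f^h,\hat g^h)
\]
as close to $(f,g)$ as we like. This system coincides with $(\hat f^h,\hat g^h)$ for $x\in B(0,R_1)$. So for $(p,p')\in\Zcal_n$, its flows satisfy
\[
\Phi=h^{-1}\circ\hat\Phi^{p,h\mu^0}\circ h\qquad\text{and}\qquad\Phi'=h^{-1}\circ\hat\Phi^{p',h\nu^0}\circ h\qquad\text{on }\Bc(0,R).
\]
If \eqref{eq:bad} held, applying $(\hat\Phi^{p,h\mu^0})^{-1}\circ h$ to it would give $hX=\Psi^{-1}hY$ on $h(B)=B$, where $\Psi:=(\hat\Phi^{p',h\nu^0})^{-1}\circ\hat\Phi^{p,h\mu^0}$. As $h$ preserves $\Bc(0,R)$, this map belongs to $\Ccal$, which contradicts the choice of $h$. Therefore $(f_*,g_*)\in\Ocal(B,n)$.
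\end{proof}

\section{Necessity of convexity in Mayer problems}\label{sec:mayer}

In this section, we consider control-affine systems with $m\geq1$ inputs. Given a non-empty compact set $U\subset\R^m$, the associated inclusion in the sense of \cite{BF20} is $\partial_t\mu(t)\in-\Div(V(\mu(t))\mu(t))$, where
\[
V(\mu):=\Big\{f_0+\sum_{i=1}^mu_if_i+\int g(\cdot,y)\,d\mu(y)~\text{s.t.}~u\in U\Big\}.
\]
Its solutions are the trajectories $\mu^u(\cdot)$ generated by the set $\mathcal U$ of measurable controls $u:[0,T]\to U$, see \cite[Proposition 2]{BF20}. Those of the convexified inclusion are generated by controls with values in $\mathrm{co}\,U$. We fix the initial measure $\mu^0$, denote by $\mathcal A:=\{\mu^u(T)~\text{s.t.}~u\in\mathcal U\}$ the reachable set, and study the Mayer problem
\[
(\Pcal_\varphi)\qquad\min_{u\in\mathcal U}\varphi(\mu^u(T)).
\]

\begin{thm}\label{thm:mayer}
Let $\mu^0\in\Pcal_c(\R^d)$ have infinite support, and let $k\in\{1,2,\dots,\infty\}$. For generic $(f_0,\dots,f_m,g)$ of class $C^k_b$, and also for generic $(f_0,\dots,f_m)$ when $g=0$, the following holds for every $T>0$ and every non-empty compact set $U\subset\R^m$.
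\begin{enumerate}
\item[(a)] A solution of the convexified inclusion starting from $\mu^0$ ends in $\mathcal A$ only if it already solves the original inclusion.
\item[(b)] The following are equivalent:
\begin{enumerate}
\item[(i)] $V$ has convex values;
\item[(ii)] $\mathcal A$ is $W_1$-closed;
\item[(iii)] $(\Pcal_\varphi)$ has a solution for every $W_1$-lower-semicontinuous cost $\varphi:\Pcal_c(\R^d)\to\R$;
\item[(iv)] $(\Pcal_\varphi)$ has a solution for every cost $\varphi=W_1(\cdot,\nu)$ with $\nu\in\Pcal_c(\R^d)$.
\end{enumerate}
\item[(c)] Every $u\in\mathcal U$ is the unique solution of $(\Pcal_\varphi)$ for some $1$-Lipschitz cost. It is also the only control steering $\mu^0$ to $\mu^u(T)$ in any time, and is thus time-optimal.
\end{enumerate}
\end{thm}

\begin{proof}
Apply Corollary \ref{cor:dich} to the control sets $\Bc(0,j)\subset\R^m$ for $j\geq1$, with $E$ the space of affine functions. The space $\Scal$ does not depend on $j$. So for a generic system, the map $(T,u)\mapsto\mu^u(T)$ is injective on the set of all horizons and all bounded measurable controls. This proves (a). It also proves (c), with the cost $W_1(\cdot,\mu^u(T))$.

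Injectivity on constant controls shows that $f_1,\dots,f_m$ are linearly independent. Hence (i) holds if and only if $U$ is convex. The set of endpoints of relaxed controls is compact by Proposition \ref{prop:flow}, and it contains $\mathcal A$ as a dense subset. If $U$ is convex, each relaxed control is equivalent to its barycentre, so the two sets agree and (ii) holds. Under (ii), the set $\mathcal A$ is compact, which gives (iii) and then (iv).

Finally, suppose that $U$ is not convex. Let $\nu$ be the endpoint of a constant control $\bar u\in\mathrm{co}\,U\setminus U$. Then $\nu$ lies in the closure of $\mathcal A$, but not in $\mathcal A$ by injectivity. The infimum of $W_1(\cdot,\nu)$ over $\mathcal A$ is zero and is not attained, so (iv) fails.
\end{proof}

\begin{rmk}
The non-smoothness of the distance plays no role. In (iv), and as the cost in (c), one may use instead $\varphi(\mu)=\iint e^{-|x-y|^2}d(\mu-\nu)(x)\,d(\mu-\nu)(y)$, which is non-negative and vanishes only at $\nu$. These costs are adapted to the system, and we claim nothing about a generic cost.
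\end{rmk}

\begin{rmk}
Rigidity is asymptotically visible on finite populations. Take a system as in the proof of Theorem \ref{thm:mayer}, and empirical measures $\mu^0_N\to\mu^0$ supported in a fixed ball. Suppose that the controls $u_N,u_N'\in\mathcal U$ steer $\mu_N^0$ to final states whose distance tends to zero. By Proposition \ref{prop:flow}, every cluster point of $(u_N,u_N')$ in $\Sigma^2$ consists of two relaxed controls with the same endpoint from $\mu^0$. Hence $u_N-u_N'\rightharpoonup^*0$ in $L^\infty([0,T],\R^m)$.
\end{rmk}

\section{An application to aggregation models}\label{sec:example}

In Theorem \ref{thm:main}, a non-zero kernel is part of the generic data, and the residual set depends on the initial measures. In this section, we remove both restrictions for a class of models in which $g(x,y)=G(x-y)$ is prescribed and the agents are initially spread uniformly over an unknown region.

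\begin{hypG}
The map $G:\R^d\to\R^d$ tends to zero at infinity and has a bounded holomorphic extension to a strip.
\end{hypG}

This covers the Gaussian attraction--repulsion law $G(x)=(\alpha e^{-|x|^2/a^2}-\beta e^{-|x|^2/b^2})\,x$ and the consensus law $G(x)=-(1+|x|^2)^{-\gamma}x$ with $\gamma>1/2$. By Cauchy's estimates $G\in C_b^\infty$, and by interpolation $DG$ also tends to zero at infinity.

\begin{thm}\label{thm:example}
Let $d\geq2$, and assume \textbf{\textup{(S)}} with $k=\infty$ and $g(x,y)=G(x-y)$, where $G$ satisfies \textbf{\textup{(G)}}. For generic $f$, the following holds for all strategies $p,p'$ and all uniform probability measures $\nu,\nu'$ on bounded Borel sets of positive volume. If the densities of $\mu^{p,\nu}$ and $\mu^{p',\nu'}$ are equal and positive on a set of positive volume, then $p\sim p'$.
\end{thm}

\begin{proof}
Put $H^{p,\nu}:=\log\det D\big((\Phi^{p,\nu})^{-1}\big)$. Where it is positive, the density of $\mu^{p,\nu}$ is a constant multiple of $\exp H^{p,\nu}$. The assumption thus makes the smooth function $H^{p,\nu}-H^{p',\nu'}$ constant on a set of positive volume. The gradient of a smooth function vanishes almost everywhere on each level set. By iteration, all the derivatives of positive order of $H^{p,\nu}-H^{p',\nu'}$ vanish at some point.

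Let $\Ocal_n$ be the set of $f$ for which this happens at no point of $\Bc(0,n)$, for no $(p,p')\in\Zcal_n$ and no $\nu,\nu'\in\Pcal(\Bc(0,n))$. By Proposition \ref{prop:flow} and compactness, $\Ocal_n$ is open. It remains to show that it is dense.

Fix $f$, and define $R_1$ and $\zeta$ as in the proof of Theorem \ref{thm:main}, with $R=n+1$. Set $c_0:=0$, $\lambda_0:=0$ and $\mathcal R_0:=0$. Let $\xi\in C_c^\infty(\R^d)$ equal $1$ on $B(0,n+1)$, and let
\[
\tilde f(u,x):=\zeta(x)f(u,x)+\sum_{l=0}^nF_l(u,x-z_l),\qquad F_l(u,w):=\xi(w)\big(e_1-c_l(u)\,e^{\lambda_lw_1}w_2\,e_2\big),
\]
where the points $z_l$ are chosen so that all these terms have disjoint supports. Take $T\leq n$. Without interaction, the characteristic reaching $z_l$ at time $T$ is $z_l+(t-T)e_1$. The divergence of the velocity along it is $-e^{-\lambda_l(T-t)}\int c_l\,d\sigma_t$. Liouville's formula then gives $H^{p,\nu}(z_l)=\mathcal R_l(p)$.

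With interaction, the agents stay in $B(0,R_1)$ when $\nu\in\Pcal(\Bc(0,n))$. The field $G*\mu(t)$ therefore tends to zero in $C^1(B(z_l,n+1))$ as $|z_l|\to\infty$, uniformly in $t$, $p$ and $\nu$. The fields $F_l$ do not depend on the points $z_l$. Taking these points far enough and using Gr\"onwall's lemma, we obtain
\[
\big|H^{p,\nu}(z_l)-\mathcal R_l(p)\big|<\tfrac1{4n}\qquad\text{for }0\leq l\leq n,~T\leq n,~\nu\in\Pcal(\Bc(0,n)).
\]
By Proposition \ref{prop:flow} and compactness, this persists when $\tilde f$ is replaced by its convolution $\hat f$ with a Gaussian of small variance. For the analytic system $(\hat f,g)$ and $(p,p')\in\Zcal_n$, the function $H^{p,\nu}-H^{p',\nu'}$ is real-analytic, and it takes different values at $z_0$ and at some $z_l$. So it has a non-zero derivative of positive order at every point.

Finally, $f_*:=f-\tilde f+\hat f$ is arbitrarily close to $f$ and coincides with $\hat f$ on $B(0,R_1)$. For $f_*$, the agents and the backward characteristics issued from $B(0,n+1)$ remain in this ball. Hence $f_*$ and $\hat f$ give the same functions $H^{p,\nu}$ on $B(0,n+1)$, and $f_*\in\Ocal_n$.
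\end{proof}

\section{Future work}

We do not know whether Theorem \ref{thm:main} holds for an arbitrary prescribed smooth kernel, nor whether one residual set of systems can serve all absolutely continuous initial measures. Second-order and leader--follower models also remain open, because their structure is not preserved by the change of coordinates used in Section \ref{sec:rigid}. Lastly, our arguments give no explicit modulus of continuity for the inverse of the endpoint map. Such a modulus would tell how many agents are needed to recover a control with a given accuracy.

\end{document}
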